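# On the Worst-Case Number of Combination Rounds in Scalar-Weight Distributed Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion filter corrects each estimate with a local gain and then averages the estimates $q$ times with a given stochastic matrix. This paper asks how large $q$ must be for constant stabilizing gains to exist for every collectively detectable plant of dimension at most $n$ and spectral radius at most $\rho>1$. For every primitive weight matrix with second eigenvalue modulus $t>0$, the largest $q$ that fails is determined to within an additive constant as $n\to\infty$. For diagonalizable weights it is $(n\ln\rho+\ln n)/\ln(1/t)+O(1)$. If the weights are reversible with nonnegative eigenvalues, the same formula gives the smallest $q$ that succeeds. For such weights, no fixed $q$ serves all plants of spectral radius at most $1+\varepsilon$, although one round serves all those of spectral radius at most one. For the same weights and $n\ge2$, periodic gains serve the whole class exactly when $\rho t^q<1$, a condition that does not involve the dimension.

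## I. Introduction

Sensor networks often have to track a state that no single agent can estimate. A common solution lets each agent perform a local measurement update and then average its estimate with those of its neighbours [1], [2]. Talebi, Werner, Gupta and Huang [3] formulated a general filter of this kind. They asserted that, for any primitive weights, it can be stabilized under the conditions that a centralized filter needs. That assertion fails for sufficiently unstable plants (see Section IV). It becomes true for any given plant if the averaging step is repeated often enough between samples. This raises the question of how many repetitions the centralized condition costs.

Earlier work answers this question from one side. Sufficient numbers of rounds are known for particular designs [4]–[6], in terms of norms or Lyapunov matrices of the design. The tracking capacities of [7], [8] likewise come from sufficient norm conditions. The trade-off between observability, connectivity and communication is surveyed in [9], where explicit relations and necessary conditions are left for future work. Other observers change the architecture, through augmented states [10], mode-dependent weights [11], or projections inside the averaging step [12].

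The closest converse is that of You and Xie [13], who showed that the product of the unstable eigenvalues limits the synchronization of identical agents. There, a common gain decouples the network, and a determinant gives the bound. The filter of [3] does not decouple, and a single gain can make its determinant zero. No lower bound for this filter appears to be known that covers all constant gains and grows with the dimension at a fixed spectral radius.

Such a bound is proved here, together with a matching design.

- For arbitrary primitive weights with $t>0$, Theorem 1 locates the last number of rounds that fails, up to an additive constant.
- For reversible weights with nonnegative eigenvalues, Theorem 2 shows that all smaller numbers fail too, outside a window of constant width. In particular, arbitrarily mild instability defeats any fixed number of rounds in sufficiently high dimension.
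- For reversible weights with positive diagonal, Theorem 3 shows that periodic gains remove the dependence on dimension.

The main contribution is the pair of converses in Lemma 4 and Theorem 2. The reduction in Lemma 1 is the multi-sensor decomposition of Mitra and Sundaram [11]. Lemma 3 uses the classical reflection of unstable poles. Theorem 3 adapts the idea of nullification by memoryless output feedback, due to Artstein and Weiss [14].

***Mathematical Notations:*** Bold symbols denote vectors and matrices, $\mathbf e_l$ is the $l$th unit vector, and $\mathbf 1$ is the all-ones vector. In addition:

- $\mathsf{sr}\{\cdot\}$ is the spectral radius, $\otimes$ is the Kronecker product, and $\ln^+x=\max\{0,\ln x\}$.
- $f_k$ is the $k$th Taylor coefficient of a function $f$ at the origin.
- $f\preceq\tilde f$ means that $|f_k|\le\tilde f_k$ for all $k$.

## II. Preliminaries & Background

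### A. Network Model

A network of $N\ge2$ nodes is described by a given weight matrix $\mathbf C$, whose entry $c_{l,i}$ vanishes unless node $l$ receives from node $i$.

**Assumption 1.** The matrix $\mathbf C$ is right-stochastic and primitive. Its eigenvalues are $t_1=1,t_2,\dots,t_N$, and $t=\max_{i\ge2}|t_i|$ is positive.

This assumption is in force throughout. The case $t=0$ is excluded because averaging then becomes exact after finitely many rounds. Let $\boldsymbol\pi$ be the stationary distribution and $\pi_{\min}$ its smallest entry. The weights are *reversible* if $\pi_lc_{l,i}=\pi_ic_{i,l}$ for all $l,i$. The next assumption is used only where stated.

**Assumption 2.** The weights are reversible and all $t_i$ are nonnegative.

Lazy Metropolis weights satisfy Assumption 2. So does $(\mathbf I+\mathbf C)/2$ for every reversible $\mathbf C$.

For $q$ rounds and a node $l$, write

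$$s_i=t_i^q,\qquad v_k=(\mathbf C^{qk})_{ll}-\pi_l\quad(k\ge1).$$

For large $k$, the Jordan form gives $(\mathbf C^k)_{ll}-\pi_l=\sum_\tau P_{l,\tau}(k)\tau^k$. Here $\tau$ runs over the distinct eigenvalues other than $0$ and $1$, and the $P_{l,\tau}$ are polynomials. Taking traces shows that $\sum_lP_{l,\tau}$ is the multiplicity of $\tau$. Let $d$ be the largest degree of a nonzero $P_{l,\tau}$ with $|\tau|=t$. Thus $d=0$ when $\mathbf C$ is diagonalizable.

Choose $\kappa\ge1$ so that $|(\mathbf C^k)_{ll}-\pi_l|\le\kappa k^dt^k$ for all $l$ and all $k\ge1$. Put $\sigma=\sigma(q)=\kappa(2q)^dt^q$. Since $k\le2^k$,

$$|v_k|\le\sigma^k\quad(k\ge1),\qquad |s_i|\le\sigma\quad(i\ge2).\tag{1}$$

At a node attaining the degree $d$,

$$\frac{v_1}{q^dt^q}=\sum_{|\tau|=t}\alpha_\tau(\tau/t)^q+o(1)\qquad(q\to\infty),$$

where the $\alpha_\tau$ are not all zero. A Vandermonde matrix with distinct nodes is injective, and the vector $(\alpha_\tau(\tau/t)^q)_\tau$ has constant norm. Hence there is $\gamma>0$ such that any $N$ consecutive large integers include a $q$ with

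$$|v_1|\ge\gamma\sigma.\tag{2}$$

Reversible weights are diagonally similar to a symmetric matrix, so that

$$v_k=\sum_{i\ge2}\beta_is_i^k,\qquad\beta_i\ge0,\qquad\sum_{i\ge2}\beta_i=1-\pi_l.\tag{3}$$

For these weights, take $\kappa=1$ and $\sigma=t^q$. Under Assumption 2, some node has $\beta:=\sum_{i:\,t_i=t}\beta_i>0$. At that node, (2) holds for every $q$ with $\gamma=\beta$.

### B. Distributed Filtering Paradigm

The state and the observations obey

$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\boldsymbol\xi_k,\qquad\mathbf y_{l,k}=\mathbf H_l\mathbf x_k+\boldsymbol\eta_{l,k},$$

with zero-mean white noises. Let $\mathbf H_{\rm col}$ stack the matrices $\mathbf H_l$, some of which may be zero. A stable centralized filter exists exactly when $\{\mathbf A,\mathbf H_{\rm col}\}$ is detectable.

For $\rho\ge1$, let $\mathcal P(n,\rho)$ be the class of real plants that have this property, have state dimension at most $n$, and satisfy $\mathsf{sr}\{\mathbf A\}\le\rho$.

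## III. Distributed Filtering Framework

### A. Distributed Filtering Operations

With its combination step repeated $q\ge1$ times, the filter of [3] is

$$\begin{aligned}\boldsymbol\phi_{l,k+1}&=(\mathbf I-\mathbf G_l\mathbf H_l)\mathbf A\hat{\mathbf x}_{l,k}+\mathbf G_l\mathbf y_{l,k+1},\\ \hat{\mathbf x}_{l,k+1}&=\sum_i(\mathbf C^q)_{li}\,\boldsymbol\phi_{i,k+1}.\end{aligned}\tag{4}$$

Only estimates are exchanged. Without noise, the stacked error satisfies $\boldsymbol{\mathcal E}_{k+1}=\boldsymbol{\mathcal M}\boldsymbol{\mathcal E}_k$, where

$$\boldsymbol{\mathcal M}=(\mathbf C^q\otimes\mathbf I)\,\mathsf{diag}\{(\mathbf I-\mathbf G_l\mathbf H_l)\mathbf A\}.$$

The filter is *stable* if every noise-free error decays exponentially. For constant gains, this means $\mathsf{sr}\{\boldsymbol{\mathcal M}\}<1$.

The number $q$ is called *sufficient for* $\mathcal P(n,\rho)$ if every plant in that class has real constant gains that make (4) stable. The gains may be designed with full knowledge of the plant and the network.

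A plant is called *elementary* if it has the following properties:

- Only one node $l$ has a sensor, and that sensor is a single row $\mathbf h^{\mathsf T}$.
- The pair $\{\mathbf A,\mathbf h^{\mathsf T}\}$ is observable.
- Every eigenvalue of $\mathbf A$ has modulus at least one.

The companion form gives an elementary plant, at any node, for every real monic polynomial without zeros in the open unit disc.

**Lemma 1.** *If every elementary plant in $\mathcal P(n,\rho)$ has stabilizing constant gains, then so does every plant in $\mathcal P(n,\rho)$. The same holds for periodic gains.*

*Proof of Lemma 1:* Let $\mathbf h_1^{\mathsf T},\dots,\mathbf h_J^{\mathsf T}$ be the rows of $\mathbf H_{\rm col}$, and let $\mathbf g_1,\dots,\mathbf g_J$ be the corresponding gain columns. Let $\mathcal V_0$ be the spectral subspace of $\mathbf A$ for the eigenvalues of modulus at least one. Let $\mathcal V_j$ be the largest $\mathbf A$-invariant subspace of $\mathcal V_{j-1}$ annihilated by $\mathbf h_j^{\mathsf T}$. Detectability gives $\mathcal V_J=\{\mathbf 0\}$.

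Require $\mathbf g_j\in\mathcal V_{j-1}$. Then $\mathbf g_i\mathbf h_i^{\mathsf T}$ vanishes on $\mathcal V_j$ if $i\le j$, and has range in $\mathcal V_j$ if $i>j$. So $\boldsymbol{\mathcal M}$ is block triangular along the subspaces $\mathbb R^N\otimes\mathcal V_j$.

The block on the quotient by $\mathcal V_0$ is the Kronecker product of $\mathbf C^q$ with a stable matrix. On $\mathcal V_{j-1}/\mathcal V_j$, only $\mathbf g_j\mathbf h_j^{\mathsf T}$ survives. That block is therefore the error matrix of an elementary plant with a freely assignable gain. Stabilizing each block proves the claim, using a common period in the periodic case. ∎

Now fix an elementary plant of dimension $n$ and a constant gain $\mathbf g$. Let $z_1,\dots,z_{Nn}$ be the eigenvalues of $\boldsymbol{\mathcal M}$, and let $a(w)=\det(\mathbf I-w\mathbf A)$. Define

$$F(w)=1+\pi_l\sum_{k\ge1}\mathbf h^{\mathsf T}\mathbf A^k\mathbf g\,w^k,\qquad D(w)=\sum_{k\ge1}v_k\,\mathbf h^{\mathsf T}\mathbf A^k\mathbf g\,w^k,$$

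and put $f=F+D$. The function $F$ describes exact averaging, and $D$ describes the remaining disagreement. Whenever $\pi_l+v_k>0$,

$$D_k=\mu_kf_k,\qquad\mu_k=\frac{v_k}{\pi_l+v_k},\qquad|\mu_k|\ge|v_k|.\tag{5}$$

**Lemma 2.** *The function $f$ is rational, and*

$$f(w)=\frac{\prod_{j=1}^{Nn}(1-z_jw)}{\prod_{i=1}^Na(s_iw)}.\tag{6}$$

*As $\mathbf g$ varies, $aF$ runs over all real polynomials of degree at most $n$ with constant term one. If $\sigma<1$ and all eigenvalues of $\mathbf A$ have modulus $\lambda$, then, for $k\ge1$, the $k$th Laurent coefficient of $f$ in the annulus $1/\lambda<|w|<1/(\lambda\sigma)$ is $D_k$.*

*Proof of Lemma 2:* With $\mathbf W=\mathbf C^q$,

$$\boldsymbol{\mathcal M}=\mathbf W\otimes\mathbf A-(\mathbf W\mathbf e_l\otimes\mathbf g)(\mathbf e_l^{\mathsf T}\otimes\mathbf h^{\mathsf T}\mathbf A).$$

The determinant formula for a rank-one update gives, for small $w$,

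$$\frac{\det(\mathbf I-w\boldsymbol{\mathcal M})}{\det(\mathbf I-w\mathbf W\otimes\mathbf A)}=1+\sum_{k\ge1}(\mathbf W^k)_{ll}\,\mathbf h^{\mathsf T}\mathbf A^k\mathbf g\,w^k,$$

which is (6).

The polynomial $a(F-1)=\pi_lw\,\mathbf h^{\mathsf T}\mathbf A\operatorname{adj}(\mathbf I-w\mathbf A)\mathbf g$ has degree at most $n$ and vanishes at zero. It depends linearly and injectively on $\mathbf g$, since $\mathbf A$ is invertible and the pair is observable. Counting dimensions gives the second claim.

Finally, $\deg a=n$, so $F$ is analytic in $|w|>1/\lambda$, including at infinity. By (1), $D$ is analytic in $|w|<1/(\lambda\sigma)$. This gives the third claim. ∎

Thus (5) ties the Taylor coefficients of $f$ inside its unstable poles to its Laurent coefficients outside them. Both converses below rest on this relation.

### B. Stability Analysis for General Weights

The analysis begins with a design.

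**Lemma 3.** *The number $q$ is sufficient for $\mathcal P(n,\rho)$ if $\rho\sigma<1$ and*

$$\exp\!\Big(\frac{n\sigma(\rho-1/\rho)}{1-\rho\sigma}\Big)-1<\pi_{\min}\,\rho^{-n}.\tag{7}$$

*Proof of Lemma 3:* By Lemma 1, consider an elementary plant with eigenvalues $\lambda_j$, at most $n$ in number. For $r<1$ close to one, use Lemma 2 to choose the gain so that

$$F(w)=\prod_j\frac{1-r^2w/\bar\lambda_j}{1-\lambda_jw}.$$

On $|w|=1/r$, the $j$th factor has modulus $r/|\lambda_j|$, so $|F|\ge(r/\rho)^n$ there. The same factor equals $1+(\lambda_j-r^2/\bar\lambda_j)w/(1-\lambda_jw)$. Hence

$$F\preceq\exp\!\Big(\frac{n(\rho-r^2/\rho)w}{1-\rho w}\Big).$$

Since $|D_k|\le\sigma^k|F_k|/\pi_l$, on $|w|=1/r$ one has

$$|D|\le\frac1{\pi_l}\Big[\exp\!\Big(\frac{n\sigma(\rho-r^2/\rho)}{r-\rho\sigma}\Big)-1\Big].$$

By (7), this is less than $(r/\rho)^n$ for $r$ close to one. The polynomial $aF$ has no zeros in $|w|\le1/r$. By Rouché's theorem, neither does $af=aF+aD$. Then (6) gives $|z_j|<1$ for all $j$. ∎

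For fixed $\rho>1$, condition (7) asks that $\sigma$ be of order $1/(n\rho^n)$. The next lemma shows that no gain improves on this order for a Jordan block, provided that $\sigma$ is small and (2) holds.

**Lemma 4.** *Fix $\rho>1$ and $\gamma>0$. There are $\sigma_0>0$ and $n_0$, depending only on $N,\pi_{\min},\rho,\gamma$, with the following property. Suppose that $\sigma\le\sigma_0$ and $n\ge n_0$, and that a constant gain stabilizes an elementary plant with $a(w)=(1-\rho w)^n$. Then:*

*(a) $|v_k|\le\rho^{-3n/4}$ for $1\le k\le N$.*

*(b) If (2) holds, then $|v_1|\le4/\big((\rho-1)\,n\rho^n\big)$.*

*Proof of Lemma 4:* All constants below are independent of $n$, $q$ and the gain.

*Step 1: counting the large eigenvalues.* Put $L=1/(2\rho\sigma)$. Take $\sigma_0\le\pi_{\min}/2$ small enough that $L\ge2$. Since $|z_j|<1$, formula (6) gives $f\preceq(1-\rho w)^{-2Nn}$. By (1) and (5),

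$$D\preceq\frac2{\pi_l}(1-\rho\sigma w)^{-2Nn}.\tag{8}$$

Thus $|D|\le e^{O(n)}$ on $|w|\le L$. On $|w|=2$, formula (6) gives $|f|\le6^{Nn}$, so $|F|\le e^{O(n)}$ there. The maximum principle extends the bound on $F$ to $|w|\ge2$. Hence $|f|\le e^{O(n)}$ on $|w|=L$.

For $1\le R\le L$, Jensen's formula applied to (6) reads

$$\frac1{2\pi}\int_0^{2\pi}\ln|f(Re^{\mathrm i\theta})|\,d\theta=\sum_j\ln^+(R|z_j|)-n\ln(\rho R).\tag{9}$$

Put $u_j=\ln^+(L|z_j|)/\ln L\in[0,1]$. Taking $R=L$ gives $\sum_ju_j\le n(1+K_1/\ln L)$ for a constant $K_1$.

Now $|z_j|\le L^{u_j-1}$, and both $L^{u-1}$ and $\ln(1+RL^{u-1})$ are convex in $u$. Bounding them by their chords on $[0,1]$ yields

$$\begin{aligned}\frac1n\sum_j|z_j|&\le1+\frac{K_1}{\ln L}+\frac NL,\\ \frac1n\sum_j\ln(1+R|z_j|)&\le\Big(1+\frac{K_1}{\ln L}\Big)\ln(1+R)+\frac{NR}L.\end{aligned}\tag{10}$$

*Step 2: a circle on which $f$ is small.* Fix $R\ge2$ with $(1+R)/(\rho R-1)<\rho^{-3/4}$, and require $L\ge R$. On $|w|=R$, the denominator of (6) has modulus at least $(\rho R-1)^n(1-R/(2L))^{Nn}$. Also, $f_1=n\rho\sum_is_i-\sum_jz_j$. After decreasing $\sigma_0$, the bounds (10) therefore give

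$$\max_{|w|=R}|f|\le\rho^{-3n/4},\qquad f_1\ge\frac{n(\rho-1)}2.\tag{11}$$

By Lemma 2 and Cauchy's estimate, $|D_k|\le\rho^{-3n/4}$ for all $k\ge1$.

By (6), the first $N$ Taylor coefficients of $\ln f$ are $O(n)$. Hence $f_k=f_1^k/k!+O(n^{k-1})\ge1$ for $k\le N$ and large $n$. Part (a) now follows from (5).

*Step 3: the exact order.* By (5) and (11), part (b) follows once $|D_1|\le2\rho^{-n}$ is shown. It may therefore be assumed that $|D_1|\ge\rho^{-n}$. From (2), (5) and (11),

$$n\sigma=O(|D_1|)=O(\rho^{-3n/4}).$$

Put $R'=\rho^{n/2}$, so that $R<R'<L$ for large $n$. By (8), uniformly on $|w|\le R'$,

$$D(w)=D_1w+O\big((n\sigma|w|)^2\big)=D_1w\,\big(1+O(\rho^{-n/4})\big).$$

It follows that $F=f-D$ is $O(\rho^{-3n/4})$ on $|w|=R$. By the maximum principle, the same holds on $|w|=R'$, where $|D_1w|\ge\rho^{-n/2}$. So, for large $n$,

$$|f(w)-D_1w|\le\tfrac12|D_1w|\qquad(|w|=R').$$

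The winding number of $f$ on this circle is therefore one. By (6), exactly $n+1$ of the $z_j$ satisfy $R'|z_j|>1$. Since $|z_j|<1$, formula (9) gives

$$\ln\frac{|D_1|R'}2\le(n+1)\ln R'-n\ln(\rho R').$$

This says that $|D_1|\le2\rho^{-n}$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\rho>1$, and put*

$$Q_n=\frac{n\ln\rho+(d+1)\ln n}{\ln(1/t)}.$$

*There are constants $K$ and $q_0$, depending only on $\mathbf C$ and $\rho$, such that for all large $n$:*

*(i) Every $q\ge Q_n+K$ is sufficient for $\mathcal P(n,\rho)$.*

*(ii) Some $q\ge Q_n-K$ is not sufficient.*

*(iii) No $q$ with $q_0\le q\le Q_n/(2N)$ is sufficient.*

*Proof of Theorem 1:* The function $\sigma(q)$ is eventually decreasing. There is $\kappa_1>0$ such that, uniformly for bounded real $x$,

$$n\rho^n\sigma(Q_n+x)\longrightarrow\kappa_1t^x.$$

For (i), a large $K$ ensures that $n\rho^n\sigma(q)\le\pi_{\min}/(2\rho)$ for all $q\ge Q_n+K$ and all large $n$. Then Lemma 3 applies.

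For (ii), choose $q\in[Q_n-K,\,Q_n-K+N]$ and a node at which (2) holds. For large $n$, one has $n\rho^n|v_1|\ge\gamma\kappa_1t^{N-K}/2$. This exceeds $4/(\rho-1)$ if $K$ is large. By Lemma 4(b), the Jordan block observed at that node cannot be stabilized.

For (iii), choose $q_0$ so that $\sigma(q)\le\sigma_0$ for all $q\ge q_0$. The numbers $s_i/t^q$ with $i\ge2$ have maximum modulus one. By Newton's identities, their first $N$ power sums cannot all vanish. By compactness, one of these sums has modulus at least some $c_N>0$.

The sum of $v_k$ over all nodes is $\sum_{i\ge2}s_i^k$. Hence some node and some $k\le N$ satisfy

$$|v_k|\ge\frac{c_N}Nt^{qN}\ge\frac{c_N}N\rho^{-n/2}n^{-(d+1)/2}.$$

For large $n$, Lemma 4(a) rules out a stabilizing gain at that node. ∎

### C. Stability Analysis for a Fixed Number of Rounds

Lemma 4 needs $\sigma$ to be small in relation to $\rho-1$. It leaves open whether one or a few rounds might serve all mildly unstable plants. A different family of plants excludes this.

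**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every $q\ge1$, the number $q$ is sufficient for $\mathcal P(n,\rho)$ for all $n$ if and only if $\rho=1$.*

*(ii) For fixed $\rho>1$, the smallest $q$ that is sufficient for $\mathcal P(n,\rho)$ is*

$$\frac{n\ln\rho+\ln n}{\ln(1/t)}+O(1)\qquad(n\to\infty).$$

*Proof of Theorem 2:* If $\rho=1$, the left side of (7) vanishes and $\sigma=t^q<1$, so Lemma 3 applies.

Let $\rho>1$ and $s=t^q$, and choose a node with $\beta>0$. Fix $\lambda\in(1,\rho]$ and a positive integer $\nu$ such that

$$\lambda\sqrt s<1,\qquad\lambda^{\nu/3}>\lambda^{1/2}/s.\tag{12}$$

For $m\ge1$, place at that node an elementary plant of dimension $n=m\nu$ with

$$a(w)=(1-\lambda^mw^m)^\nu.$$

Suppose, for a contradiction, that stabilizing constant gains exist for infinitely many $m$.

*Step 1: reflecting the poles.* Put $a^\sharp(w)=(1-\lambda^{-m}w^m)^\nu$ and $\omega=fa/a^\sharp$. Since $|a|=\lambda^n|a^\sharp|$ on the unit circle,

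$$|f|=\lambda^{-n}|\omega|\qquad(|w|=1).\tag{13}$$

Since $\nu$ is fixed,

$$f/\omega=1+O\big((\lambda\sqrt s)^m\big)\qquad(|w|\le\sqrt s).\tag{14}$$

By (6), $\omega$ has real coefficients and is a quotient of two products of $Nn$ factors $1-\zeta w$ with $|\zeta|<1$. It is thus analytic and zero-free on the closed unit disc. The branch of its logarithm that vanishes at zero satisfies

$$\frac1n|\ln\omega(w)|\le2N\ln\frac1{1-|w|}.$$

By Montel's theorem, along a subsequence, $n^{-1}\ln\omega$ converges locally uniformly in the open disc. The limit $\Gamma$ is analytic, and $\Gamma(0)=0$.

*Step 2: the case $\Gamma\equiv0$.* On $|w|=\lambda^{-1/2}$ and for large $m$,

$$|f|\le e^{o(n)}\,2^\nu(\lambda^{m/2}-1)^{-\nu}\le\lambda^{-n/3}.$$

This circle lies in the annulus of Lemma 2, so $|D_k|\le\lambda^{k/2-n/3}$. By (3) and (5), $\mu_k\ge\beta s^k$. Hence, by (12),

$$\sum_{k=1}^m|f_k|\le\frac m\beta\big(\lambda^{1/2-\nu/3}/s\big)^m\longrightarrow0.$$

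The $m$th coefficient of $\ln f$ depends only on $f_1,\dots,f_m$. Its modulus is at most $-\ln\big(1-\sum_{k=1}^m|f_k|\big)$, so it tends to zero. By (6), however, this coefficient equals

$$\nu\lambda^m\sum_is_i^m-\frac1m\sum_jz_j^m\ \ge\ \nu(\lambda^m-N)\longrightarrow\infty.$$

This is a contradiction, so $\Gamma\not\equiv0$.

*Step 3: a gap in a Fourier spectrum.* Consider the unimodular function

$$U(\theta)=\frac{\omega(\sqrt s\,e^{\mathrm i\theta})}{\omega(\sqrt s\,e^{-\mathrm i\theta})},$$

with Fourier coefficients $\hat U(k)$. It will be shown that, for every sufficiently small $\delta>0$,

$$\sum_{\delta n<k<2\delta n}|\hat U(k)|^2\longrightarrow0.\tag{15}$$

Write $1/\omega=\sum_{j\ge0}b_jw^j$, a series that converges absolutely on the unit circle. For $k\ge1$, Lemma 2 and (5) give

$$J_k:=\frac1{2\pi}\int_0^{2\pi}\frac{f(e^{\mathrm i\theta})}{\omega(e^{-\mathrm i\theta})}e^{-\mathrm ik\theta}\,d\theta=\sum_{j\ge0}b_j\,\mu_{k+j}f_{k+j}.\tag{16}$$

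By (13), $|J_k|\le\lambda^{-n}$.

Choose $k_0$ with $v_{k_0}<\pi_l$. For $k\ge k_0$, expand $\mu_k$ as a geometric series in $v_k/\pi_l$ and insert (3). This gives

$$\mu_k=\frac\beta{\pi_l}s^k+\sum_\alpha c_\alpha\tau_\alpha^k,\qquad\sum_\alpha|c_\alpha|\tau_\alpha^{k_0}<\infty.\tag{17}$$

Each $\tau_\alpha$ is either a positive $s_i$ smaller than $s$, or a product of at least two positive $s_i$ with $i\ge2$. Thus $0<\tau_\alpha\le s'$ for some $s'<s$. None of these quantities depends on $m$.

For $0<\tau\le s$, the Taylor series of $f$ converges on $|w|=\sqrt\tau$, and

$$\sum_{j\ge0}b_jf_{k+j}\tau^{k+j}=\frac{\tau^{k/2}}{2\pi}\int_0^{2\pi}\frac{f(\sqrt\tau e^{\mathrm i\theta})}{\omega(\sqrt\tau e^{-\mathrm i\theta})}e^{-\mathrm ik\theta}\,d\theta.\tag{18}$$

The two arguments in this integrand are complex conjugates, which is where positivity of $\tau$ is needed. By (14), the integrand has modulus at most two for large $m$. For $\tau=s$, the quotient in it is $U+O((\lambda\sqrt s)^m)$.

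Substitute (17) into (16). The double sum converges absolutely, so (18) can be applied term by term. For $k\ge2k_0$, the terms with $\tau_\alpha$ contribute $O((s')^{k/2})$ in total. Therefore

$$|\hat U(k)|=O\Big(\lambda^{-n}s^{-k/2}+(s'/s)^{k/2}+(\lambda\sqrt s)^m\Big),$$

with a constant independent of $k$ and $m$. If $s^{-\delta}<\lambda$, the right side is exponentially small in $m$, uniformly for $\delta n<k<2\delta n$. This proves (15).

*Step 4: the gap is impossible.* Write $U=e^{\mathrm in\varphi_m}$, where $\varphi_m(\theta)=2n^{-1}\operatorname{Im}\ln\omega(\sqrt s\,e^{\mathrm i\theta})$. The functions $\varphi_m$ converge uniformly, with all their derivatives, to

$$\varphi(\theta)=2\operatorname{Im}\Gamma(\sqrt s\,e^{\mathrm i\theta}).$$

By Parseval's identity, the masses $|\hat U(k)|^2$ placed at the points $k/n$ form a probability measure. Its $p$th moment is

$$\frac1{2\pi}\int_0^{2\pi}\overline U\,\Big(\frac1{\mathrm in}\frac d{d\theta}\Big)^pU\,d\theta\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}(\varphi')^p\,d\theta.$$

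A compactly supported law is determined by its moments. These measures therefore converge weakly to the law of $\varphi'(\theta)$ for uniform $\theta$.

Since $\Gamma\not\equiv0$ and $\Gamma(0)=0$, the function $\varphi$ is not constant. Its derivative is continuous and has mean zero, so it takes all sufficiently small positive values. The limit law thus gives positive mass to the open interval $(\delta,2\delta)$ for every small $\delta$. This contradicts (15) and proves (i).

*Step 5: part (ii).* Here $d=0$, and the upper bound is Theorem 1(i). For $q_0\le q\le Q_n-K$, condition (2) holds with $\gamma=\beta$, and

$$n\rho^nv_1\ge\beta t^{-K}.$$

If $K$ is large, Lemma 4(b) excludes all these $q$ for large $n$. For each of the finitely many $q<q_0$, part (i) supplies a plant that cannot be stabilized. All those plants belong to $\mathcal P(n,\rho)$ once $n$ is large. ∎

*Remark 1.* In these plants, the sensing node could reconstruct the state on its own. It is the averaging with the other nodes that prevents stability. Moreover, scaling $\mathbf A$ scales $\boldsymbol{\mathcal M}$. Hence, under Assumptions 1 and 2, for any $q$ and $\varepsilon>0$ there is an observable plant of any prescribed positive spectral radius for which every choice of constant gains leaves

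$$\mathsf{sr}\{\boldsymbol{\mathcal M}\}\ge(1-\varepsilon)\,\mathsf{sr}\{\mathbf A\}.$$

### D. Stability Analysis for Periodic Gains

Now let the gains in (4) depend periodically on $k$. The weights, the messages and the filter state are unchanged.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathbf C$ be reversible with positive diagonal, as it is under Assumption 2. For $n\ge2$, every plant in $\mathcal P(n,\rho)$ has stabilizing periodic gains if and only if $\rho t^q<1$.*

*Proof of Theorem 3:* Put $\mathbf W=\mathbf C^q$.

*Necessity.* Take a real eigenpair $\mathbf W\mathbf u=s\mathbf u$ with $|s|=t^q$ and $u_l=1$ for some node $l$. Let $\mathbf A=\mathsf{diag}\{\rho,\rho s\}$, and let $\mathbf H_l=[1\ \ 1]$ be the only sensor. This plant is observable. The error

$$\mathbf u\otimes[s\ \ 0]^{\mathsf T}-\mathbf 1\otimes[0\ \ 1]^{\mathsf T}$$

produces no innovation. It is therefore multiplied by $\rho s$ at each step, whatever the gains.

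*Sufficiency.* By Lemma 1, consider an elementary plant, and write its dimension as $n$. With $\boldsymbol{\mathcal A}=\mathbf W\otimes\mathbf A$, the error obeys

$$\boldsymbol{\mathcal E}_{k+1}=\boldsymbol{\mathcal A}\boldsymbol{\mathcal E}_k+\mathbf W\mathbf e_l\otimes\mathbf u_k,\qquad y_k=(\mathbf e_l^{\mathsf T}\otimes\mathbf h^{\mathsf T}\mathbf A)\boldsymbol{\mathcal E}_k,$$

where $\mathbf u_k=-\mathbf g_ky_k$. Let $\mathcal R=\operatorname{span}\{\mathbf W^j\mathbf e_l:j\ge1\}\otimes\mathbb R^n$. Let $\mathcal U\subset\mathcal R$ consist of the states whose output under zero input vanishes identically. Both subspaces are invariant under every gain.

The first claim is that any state in $\mathcal R\setminus\mathcal U$ can be driven to zero by a finite gain sequence. After waiting with zero gain, it may be assumed that $y_0\ne0$.

Write $\prod_\tau(1-\tau w)=\sum_{j=0}^r\chi_jw^j$, where $\tau$ runs over the distinct nonzero eigenvalues of $\mathbf W$. Let $\boldsymbol\Pi$ be the spectral projector onto the range of $\mathbf W$. Since $\mathbf W$ is diagonalizable,

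$$\sum_{j=0}^{r-1}\chi_j\mathbf W^{r-j}=-\chi_r\boldsymbol\Pi,\qquad\sum_{j=0}^r\chi_j\mathbf W^{r+1-j}=\mathbf 0.\tag{19}$$

Reversibility gives $\Pi_{ll}\ge\pi_l>0$. By (19) and the invertibility of $\mathbf A$, all of $\mathcal R$ is reachable with $r$ unrestricted inputs. So the sequences $(\mathbf u_0,\dots,\mathbf u_{2r-1})$ that give $\boldsymbol{\mathcal E}_{2r}=\mathbf 0$ form a nonempty affine space $\mathcal S$.

For $0\le i<r$ and $\boldsymbol\zeta\in\mathbb R^n$, add $\chi_j\mathbf A^j\boldsymbol\zeta$ to $\mathbf u_{i+j}$ for $j=0,\dots,r$. By (19), this operation preserves $\mathcal S$. It changes $y_{i+1}$ by $W_{ll}\,\mathbf h^{\mathsf T}\mathbf A\boldsymbol\zeta$, and it changes $y_{i+r}$ by $-\chi_r\Pi_{ll}\,\mathbf h^{\mathsf T}\mathbf A^r\boldsymbol\zeta$. Hence none of the affine functions $y_0,\dots,y_{2r-1}$ vanishes identically on $\mathcal S$. Choose a point of $\mathcal S$ where all are nonzero, and set $\mathbf g_k=-\mathbf u_k/y_k$. This proves the claim.

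Apply the claim in turn to the current images of a basis of $\mathcal R$, skipping those already in $\mathcal U$. The result is a gain sequence, of some length $T$, whose transition matrix maps $\mathcal R$ into $\mathcal U$. On $\mathcal U$, and on the quotient by $\mathcal R$, that matrix acts as the $T$th power of $\boldsymbol{\mathcal A}$.

The subspace $\mathcal Z=\mathbf 1\otimes\mathbb R^n$ lies in $\mathcal R$, because $\mathbf W^j\mathbf e_l\to\pi_l\mathbf 1$. It meets $\mathcal U$ trivially, by observability. So the eigenvalues of $\boldsymbol{\mathcal A}$ on $\mathcal U$ and on the quotient by $\mathcal R$ all occur on the quotient by $\mathcal Z$. There they have modulus at most $\rho t^q<1$. Repeating the gain sequence therefore stabilizes the filter. ∎

*Remark 2.* Park and Martins [10] also stabilize $\mathbf W\otimes\mathbf A$ from the sensing nodes, but they do so by adding states. Theorem 3 uses time variation in place of those states.

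## IV. Worked Examples

Consider two nodes with

$$\mathbf C=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},$$

so that $t=\pi_{\min}=1/2$ and both assumptions hold.

*One round can fail for all gains.* Take $\mathbf A=\mathsf{diag}\{4,2\}$, $\mathbf H_1=[1\ \ 1]$, $\mathbf H_2=\mathbf 0$, and identity process-noise covariance. The hypotheses of [3, Theorem 1] hold. With $q=1$, the local errors $[1\ \ {-2}]^{\mathsf T}$ and $[-1\ \ {-2}]^{\mathsf T}$ produce no innovation and double at every step.

*Constant gains can fail where periodic gains succeed.* Take the scalar plant $A=8$ with $H_1=1$, $H_2=0$ and $q=4$. With $u=1-G_1$, the matrix $\boldsymbol{\mathcal M}$ has determinant $4u$ and trace $17(1+u)/4$. A determinant of modulus less than one forces the trace above $51/16>2$, so no constant gain is stabilizing. Since $8t^4=1/2$, a stabilizing periodic gain exists.

*The dependence on dimension.* For $\rho=2$, condition (7) holds whenever $q\ge n+\log_2n+3$. By Theorem 2, no constant-gain design saves more than a bounded number of these rounds in the worst case. With periodic gains, two rounds serve every $n$.

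*Target tracking.* The constant-velocity model simulated in [3] has spectral radius one. By Theorem 2(i), one round is enough for it on this network, with suitable gains. That model lies exactly on the boundary beyond which the obstruction appears.

## V. Conclusion

For the scalar-weight filter (4) with constant gains, the centralized detectability condition has a communication cost that grows with the state dimension. For primitive weights with $t>0$ and fixed $\rho>1$, the last number of rounds that fails is $Q_n+O(1)$. For reversible weights with nonnegative eigenvalues, this is also the first number that succeeds, whereas periodic gains need only $\rho t^q<1$.

Two points remain open. For weights outside Assumption 2, Theorem 1 does not decide the values $q<q_0$, or every value between $Q_n/(2N)$ and $Q_n-K$. In addition, the compactness argument in Theorem 2 gives no explicit dimension at which a fixed number of rounds first fails.
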